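\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\overline{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}[1]{\lceil #1\rceil_N}
\newcommand{\dn}[1]{\lfloor #1\rfloor_l}

\title{Exact Completeness for Function-Free Fuzzy Linguistic\\
Logic Programs over Unlimited Linear Hedge Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The completeness theorem of fuzzy linguistic logic programming, due to Le, Liu and Tran, requires a bound on the number of hedges in a truth value. This paper removes the bound. Programs are finite, function-free and without negation, connectives are monotone, and truth values are all the terms of a free linear symmetric hedge algebra. Least models may then fail to exist, and the original procedure is not even approximately complete. The paper gives:
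$(i)$ a procedural semantics which rounds intermediate values \emph{upwards} to $N$ hedges and the final value downwards to $l$ hedges;
$(ii)$ a proof that, for all sufficiently large $N$, it is sound and is complete for the answers with at most $l$ hedges, where $l$ may be as large as desired;
$(iii)$ explicit choices of $N$ in terms of the size $n$ of the ground program, namely $l+2^{O(n)}$ for fixed finite-state connectives, and $l+O(n)$ for minimum, maximum and connectives given by fixed finite tables, where the linear term is necessary;
$(iv)$ for the latter connectives, a bound of $(n+l)^{O(\log n)}$ on the number of fixpoint iterations, where counting truth values gives an exponential bound; and
$(v)$ a proof that, with function symbols, the correct answers are not recursively enumerable.
\end{abstract}

\section{Introduction}
Linguistic truth values such as \emph{VeryProbablyTrue} are formed by applying hedges to the primary terms \emph{True} and \emph{False}. The hedge algebras of \citet{NW90,NW92} order all such terms, however many hedges they contain.

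Fuzzy linguistic logic programming was introduced by \citet{LLT09}. Its rules and facts are graded by linguistic terms, and hedges also occur as unary connectives, interpreted by the inverse mappings of \citet{DK06}. The main theorem of \citet{LLT09} states that every correct answer is subsumed by a computed answer. It is proved for function-free programs over a \emph{limited} hedge algebra, in which terms have a bounded number of hedges. The truth domain is then finite, so the immediate consequences operator reaches a least model after finitely many steps. Later work on the framework, including the results of \citet{LT14} and the tabulation procedures of \citet{LL15}, keeps the domain finite.

Infinite truth domains have been studied in neighbouring frameworks. For the unit interval and other complete lattices, continuity assumptions give completeness in an approximate sense \citep{Vo01,MOV01}. Exact answers are obtained under conditions which force the iteration to terminate \citep{DMO07}. \citet{LSWG24} obtain polynomial data complexity for Datalog over arbitrary t-norms, and admit further unary operators in stratified programs. Least solutions of numerical min-max systems can be found by strategy iteration \citep{GS07,MS26}. All these methods rest on a least or canonical model. The terms of an unlimited hedge algebra do not form a complete lattice, and recursion through hedges can leave a program without any least model.

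In this work, we prove exact completeness over the unlimited algebra, for function-free programs with arbitrary monotone connectives (Theorem~\ref{th:main}). No continuity or stratification is assumed. The only change to the procedure is rounding. Upward rounding is a form of widening \citep{CC77}, and ordinarily yields an overestimate. We show that the overestimate disappears entirely when enough of the outermost hedges are rounded away from the result. The existence of a sufficient precision is easy. The main work lies in two quantitative results for minimum, maximum and connectives given by finite tables: linearly many additional hedges suffice (Proposition~\ref{pr:tab}), and the rounded iteration stops after quasi-polynomially many steps (Theorem~\ref{th:iter}). Every monotone connective on a limited algebra is given by such a table, so the theorem of \citet{LLT09} is a special case.

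Section~2 gives a motivating example. Section~3 describes the truth domain and its connectives. Section~4 defines the semantics, proves soundness, the iteration bound and completeness, and shows the limits of these results. Section~5 applies them to threshold queries and databases, and Section~6 concludes.

\section{Motivation}\label{sec:mot}
An inverse mapping $h^-$ of a hedge $h$ is monotone and sends $h\,\mathit{True}$ to $\mathit{True}$. The only injective monotone self-map of a finite chain is the identity. Hence, on a limited algebra, every hedge connective merges some distinct truth values. This is one reason to allow terms of any length. The following example shows the resulting difficulty.

Take the hedges $V$ (\emph{Very}) and $P$ (\emph{Probably}), and write $T$ for \emph{True}. The values from the middle value $W$ up to the greatest value $\one$ can be identified with the dyadic rationals $z\in[0,1]$. Here $W$ is $0$, $T$ is $\frac12$, and applying $V$ or $P$ to a term with $j$ hedges respectively adds or subtracts $2^{-j-2}$. Let $V^-$ and $P^-$ fix $\one$ and all values below $W$, and for $0\le z<1$ put
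\[
V^-(z)=\max(0,z-\tfrac14),\qquad
P^-(z)=\begin{cases}2z&\text{if } z\le\frac14,\\ z+\frac14&\text{if }\frac14\le z\le\frac12,\\ (1+z)/2&\text{if }\frac12\le z.\end{cases}
\]
These maps are monotone, $V^-(VT)=P^-(PT)=T$, and $V^-(x)\le x\le P^-(x)$. So they are inverse mappings in the sense of \citet{LLT09}. Each is a finite table of replacements. For instance, for every string $\sigma$ of hedges, $P^-$ sends $\sigma PPT$ to $\sigma PT$, $\sigma VPT$ to $\sigma PVT$, and $\sigma VT$ to $\sigma VVT$.

Consider the following program, with G\"odel implications:
\[
(p\,.\,T),\qquad (p\leftarrow VPP\,p\,.\,\one),\qquad (q\leftarrow PVV\,p\,.\,\one),\qquad (q\leftarrow PPV\,q\,.\,\one).
\]
The three strings of hedge connectives act as follows:
\begin{equation}\label{eq:maps}
\begin{aligned}
VPP:&\quad z\mapsto (z+2)/4 \text{ on } [\tfrac12,1);\\
PVV:&\quad z\mapsto 2z-1 \text{ on } [\tfrac12,\tfrac34];\\
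PPV:&\quad z\mapsto 4z-1 \text{ on } [\tfrac14,\tfrac38],\quad 2z-\tfrac14 \text{ on } [\tfrac38,\tfrac12],\quad (1+z)/2 \text{ on } [\tfrac12,\tfrac34].
\end{aligned}
\end{equation}
By induction, every value derived for $p$ by modus ponens is below $\frac23$, and every value derived for $q$ is below $\frac13$.

On the other hand, every model $f$ has $f(p)\ge\frac23$. No linguistic value corresponds to $\frac23$, so $f(p)>\frac23$, and thus $f(q)>\frac13$. The map $PPV$ moves every point of $(\frac13,\frac34]$ strictly upwards. Therefore $f(q)>\frac34$. The answer \emph{VeryTrue} is correct for $?q$, while the derived values stay bounded away even from \emph{True}. There is no least model either: $f(q)=\one$ together with any value $f(p)>\frac23$ is a model.

\section{Unlimited linguistic truth domains}
\subsection{Free linear symmetric hedge algebras}
We recall the order of a free linear symmetric hedge algebra \citep[see][Section~3]{NW92,LLT09}. The description below is all that we use, and it may be taken as a definition.

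The hedges are $h_{-k^-},\dots,h_{-1},h_1,\dots,h_{k^+}$, where $k^-,k^+\ge1$. Put $k=k^-+k^+$. The set $X$ of \emph{terms} consists of the strings $\sigma c$, where $\sigma$ is a string of hedges and $c\in\{c^-,c^+\}$ is a primary term. The terms $hx$ are the \emph{children} of $x$. The \emph{cone} $H(x)$ is the set of all terms $\sigma x$, and $x$ is an \emph{ancestor} of each of them, including itself.

Each term has an \emph{orientation} $o(x)=\pm1$. We have $o(c^\pm)=\pm1$ and $o(hx)=\tau(h)o(x)$, where the sign $\tau(h)$ depends only on $h$. If $o(x)=+1$, then
\[
H(h_{-k^-}x)<\dots<H(h_{-1}x)<x<H(h_1x)<\dots<H(h_{k^+}x),
\]
and if $o(x)=-1$, these inequalities are reversed. The \emph{unlimited truth domain} is the chain $\X=X\cup\{\zero,W,\one\}$, where $\zero<H(c^-)<W<H(c^+)<\one$. Every cone is convex. If $o(a)=o(b)$, then $\sigma a\mapsto\sigma b$ is an order isomorphism from $H(a)$ to $H(b)$.

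The \emph{word} $w(x)$ lists the hedges of $x$ from the primary term outwards, and $|x|$ is its length. The values $\zero,W,\one$ have the empty word. Put $\X_j=\{x\in\X:|x|\le j\}$; this set has at most $3k^{j+1}$ elements.

We also use numerical coordinates, which are a special case of the quantifying mappings of \citet{NN07}. Put $I(c^-)=(0,\frac12)$ and $I(c^+)=(\frac12,1)$. Divide $I(x)$ into $k$ open intervals of equal length, and assign them to the children of $x$ in increasing order. Let $\nu(x)$ be the division point which separates the children below $x$ from those above it. Finally, let $\nu$ send $\zero,W,\one$ to $0,\frac12,1$.

\begin{lemma}\label{le:nu}
The map $\nu$ is strictly increasing. For $a,b\in X$ and $y\in\X$:

$(i)$ $I(a)$ has length $k^{-|a|}/2$, and its endpoints are multiples of this length;

$(ii)$ $\nu(y)\in I(a)$ iff $y\in H(a)$;

$(iii)$ if $o(a)=o(b)$, the increasing affine bijection $I(a)\to I(b)$ sends $\nu(\sigma a)$ to $\nu(\sigma b)$.
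\end{lemma}
\begin{proof}
Monotonicity, $(i)$, and the ``if'' part of $(ii)$ are immediate from the construction. Suppose $\nu(y)\in I(a)$. The values $\zero,W,\one$ and the terms shorter than $a$ are sent to endpoints of the intervals of level $|a|$. So $y$ has an ancestor of length $|a|$. This ancestor is $a$, because the intervals of one level are disjoint. Part $(iii)$ follows by induction on $\sigma$, since $o(\sigma a)=o(\sigma b)$.
\end{proof}

\subsection{Heads and rounding}
For $j\ge1$, the \emph{$j$-head} $[y]_j$ is $y$ itself if $|y|\le j$, and is the ancestor of $y$ of length $j$ otherwise. The set of values with $j$-head $a$ is $\{a\}$ if $|a|<j$, and is $H(a)$ if $|a|=j$. These sets are convex, so $[\cdot]_j$ is monotone.

Let $\up y$ be the least element of $\X_N$ which is at least $y$. Let $\dn y$ be the greatest element of $\X_l$ which is at most $y$. Both maps are monotone. By convexity, $\dn y$ is determined by $[y]_{l+1}$.

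Upward rounding can introduce new hedges, as a carry does in arithmetic. The next notion keeps track of them. Let $\lambda(x)$ be the least child of $x$.

\begin{definition}[Stem]
A term $z$ is a \emph{stem} of a term $y$ if $y=z$, or $y=\lambda^i(hz)$ for some hedge $h$ and some $i\ge0$. Each of $\zero,W,\one$ is its own stem.
\end{definition}

In particular, $z$ is a stem of every $\lambda^i(z)$. For $M\ge1$, at most $1+kM\le 2kM$ elements of $\X_M$ have a given stem.

\begin{lemma}\label{le:stem}
Let $z$ be a stem of $y$.

$(i)$ The value $\up y$ has a stem whose word is a prefix of $w(z)$.

$(ii)$ If $y=\sigma a$ and $o(a)=o(b)$, then $\sigma b$ has a stem with word $w(b)\rho$, where $\rho$ is a possibly empty suffix of $w(z)$.
\end{lemma}
\begin{proof}
$(i)$ We may assume $|y|>N$. Let $a$ be the ancestor of $y$ of length $N$. It is the only element of $\X_N$ in the convex set $H(a)$. So $\up y$ is $a$ if $y<a$, and is the successor $a'$ of $a$ in $\X_N$ otherwise.

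If $|z|<N$, then $y=\lambda^i(a)$ with $i\ge1$. Hence $y<a$, and $z$ is a stem of $\up y=a$.

If $|z|\ge N$, then $w(a)$ is a prefix of $w(z)$. This settles the case $\up y=a$, and the case $a'\in\{W,\one\}$ is trivial. Otherwise, let $b$ be the longest common ancestor of $a$ and $a'$. Either $a'=b$, or $a'$ lies in a cone $H(hb)$ which does not contain $a$. In the latter case the whole cone is above $a$. So $a'$ is the least element of $H(hb)\cap\X_N$, which has the form $\lambda^i(hb)$. In both cases $b$ is a stem of $a'$, and $w(b)$ is a prefix of $w(z)$.

$(ii)$ The isomorphism $H(a)\to H(b)$ preserves least children. If $|z|\ge|a|$, then $z=\sigma'a$, and $\sigma'b$ is a stem of $\sigma b$. If $|z|<|a|$, then $y=\lambda^i(a)$ for some $i\ge0$, and $b$ is a stem of $\sigma b=\lambda^i(b)$.
\end{proof}

\subsection{Connectives}
A \emph{connective} is a map $g:\X^m\to\X$ which is non-decreasing in each argument. We identify a connective with its symbol. This covers conjunctions, disjunctions, t-norms and inverse mappings of hedges. For effective results, connectives need finite descriptions, and we consider two kinds.

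\begin{definition}[Tabular connective]
Let $d\ge1$. A connective $g$ is \emph{tabular of depth $d$} if, for every $(a_1,\dots,a_m)\in(\X_d)^m$, there is $b\in\X_{2d}$ such that one of the following describes $g$ on all the tuples $(y_1,\dots,y_m)$ whose $d$-heads are $a_1,\dots,a_m$:

$(i)$ a \emph{constant row}: $g(y_1,\dots,y_m)=b$;

$(ii)$ a \emph{shift row}: $b$ is a term, there is a fixed $i$ with $|a_i|=d$ and $o(a_i)=o(b)$, and $g(y_1,\dots,y_m)=\sigma b$, where $y_i=\sigma a_i$.
\end{definition}

A tabular connective of depth $d$ is also tabular of every greater depth. A shift row changes the length of its argument by at most $d$. The maps of Section~\ref{sec:mot} are tabular of depth 2. So are the inverse mappings constructed for general hedge algebras in Example~3 of \citet{LLT09}.

For the second kind, code a term by its primary term followed by its word, and code each of $\zero,W,\one$ by a single letter. A tuple is presented by padding its codes with blanks to any common length and reading them in parallel, column by column.

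\begin{definition}[Finite-state connective]
A connective is \emph{finite-state} if a finite automaton accepts exactly the presentations of the tuples in its graph.
\end{definition}

The relation $\le$ is accepted in this way: an automaton keeps track of the orientation up to the first column in which two codes differ. Thus $\min$ and $\max$ are finite-state. Tabular connectives are finite-state as well, since shift rows copy their argument with bounded delay. If $k=2$, then $\nu$ maps $\X$ onto the dyadic rationals in $[0,1]$, and codes convert letter by letter into binary expansions. In that case the infinite-valued \L ukasiewicz t-norm, transported by $\nu$, is also finite-state.

\section{Logic programming over unlimited truth domains}
\subsection{Language}
We use a many-sorted predicate language without function symbols. A \emph{body formula} is built from atoms by connectives. A \emph{rule} $(A\leftarrow B\,.\,r)$ consists of an atom $A$, a body formula $B$, a value $r\in\X$, and a binary connective $\mathcal C$ which evaluates modus ponens. For the G\"odel implication, $\mathcal C=\min$. A \emph{fact} is a graded atom $(A\,.\,r)$. A \emph{program} $\Pi$ is a finite non-empty set of rules and facts.

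We write rules and facts uniformly as \emph{clauses} $A\Leftarrow E$, where $E$ is $\mathcal C(B,r)$ or $r$, respectively. A program is \emph{tabular of depth $d$} if every connective in its clauses is $\min$, $\max$, or tabular of depth $d$.

The sorts and predicates are those of $\Pi$, and each sort has infinitely many constants. Spare constants are needed even in the classical case \citep{Dr16}. If $a$ were the only constant, the fact $(p(a)\,.\,\one)$ would make $p(Y)$ true in every model, although no computation returns the identity substitution. Such constants are also used in Lemma~3 of \citet{LLT09}.

\subsection{Declarative semantics}
An \emph{interpretation} $f$ maps the ground atoms to $\X$, and extends to ground expressions by evaluation. It is a \emph{model} of $\Pi$ if $f(A)\ge f(E)$ for every ground instance $A\Leftarrow E$ of a clause. When $\mathcal C$ has a residuum, this says that the implication has truth value at least $r$.

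\begin{definition}[Correct answer]
A pair $(x;\theta)$, with $x\in\X$, is a \emph{correct answer} for $\Pi$ and a query $?A$ if $f(A')\ge x$ for every model $f$ of $\Pi$ and every ground instance $A'$ of $A\theta$.
\end{definition}

Let $e$ be the maximum of 1 and the arities of the predicates. A \emph{frame} $U$ consists of the constants of $\Pi$ and exactly $e$ further constants of each sort. Every ground atom lies over some frame. Let $\Pi_U$ be the finite set of ground instances of clauses over $U$. Different frames give the same ground program up to renaming.

The \emph{nodes} of $\Pi_U$ are the ground atoms over $U$, together with the occurrences of all other subexpressions of right-hand sides, including truth values. Throughout, $n\ge2$ denotes the number of nodes. There are at most $n$ clauses in $\Pi_U$.

\begin{lemma}\label{le:ext}
Every model $f$ of $\Pi_U$ extends to a model of $\Pi$ with the same set of values on atoms.
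\end{lemma}
\begin{proof}
Let $\pi$ be a sort-preserving map from the constants to $U$ which fixes $U$. It sends ground instances of clauses to members of $\Pi_U$. So $A\mapsto f(\pi(A))$ is a model of $\Pi$.
\end{proof}

\subsection{Procedural semantics}
From now on, $l$ is any integer such that the truth values in $\Pi$ belong to $\X_l$, and $N\ge l$. The number $l$ is the length of the answers sought, and $N$ is the working precision. A \emph{goal} is an expression built from atoms and truth values by connectives and by $\up{\cdot}$.

\begin{definition}[Admissible rules]
The following rules act on a pair $(G;\vartheta)$ of a goal and a substitution.

\noindent\textbf{Rule 1.} Select an occurrence of an atom $B$ in $G$, and a clause $A\Leftarrow E$ renamed with new variables. If $\mu$ is an idempotent most general unifier of $A$ and $B$, replace the occurrence by $\up E$, apply $\mu$ to the goal, and replace $\vartheta$ by $\vartheta\mu$.

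\noindent\textbf{Rule 2.} Replace an occurrence of an atom by $\zero$.

\noindent\textbf{Rule 3.} If $G$ contains no atom, replace it by its value.
\end{definition}

\begin{definition}[Computed answer]
A \emph{computation} from $G$ with \emph{result} $(r;\vartheta)$ is a finite sequence of applications of these rules leading from $(G;id)$ to $(r;\vartheta)$, where $r\in\X$. If $G$ is an atom $A$, then $(\dn r;\vartheta)$, with $\vartheta$ restricted to the variables of $A$, is an \emph{$(l,N)$-computed answer} for $\Pi$ and $?A$.
\end{definition}

Apart from notation, deleting the two roundings gives the procedure of \citet{LLT09}, which in turn follows \citet{Vo01}.

\subsection{Soundness of the procedural semantics}
Rule 1 is sound for models whose values have at most $N$ hedges. We therefore have to show that these models represent all the others.

\begin{definition}[Sufficient precision]
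An integer $N\ge l$ is \emph{sufficient} for $\Pi$ and $l$ if, for every model $f$ of $\Pi_U$, there is a model $f'$ of $\Pi_U$ with $f'(A)\in\X_N$ and $\dn{f'(A)}=\dn{f(A)}$ for all ground atoms $A$ over $U$.
\end{definition}

The definition does not depend on the frame. Any integer above a sufficient one is sufficient. The second part of the next proposition is the pumping argument familiar from automatic structures \citep{KN95}.

\begin{proposition}\label{pr:gen}
$(i)$ Every program has a sufficient precision for each $l$.

$(ii)$ Suppose that the set of codes, the relation $\le$, and the graph of each connective of $\Pi$ are accepted by automata with at most $s$ states each. Then $l+s^{2n}$ is sufficient.
\end{proposition}
\begin{proof}
$(i)$ Only finitely many maps $A\mapsto\dn{f(A)}$ arise from models $f$ of $\Pi_U$. Choose one model for each, and let $N\ge l$ bound the lengths of their values.

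$(ii)$ Consider tuples with one entry for each node. For a node headed by a connective, one automaton checks that its entry is obtained from those of its arguments. For every other node, one automaton checks that its entry is a code. For each clause, one automaton checks the inequality. The product has at most $s^{2n}$ states. It accepts the tuple of any model $f$, which we pad to at least $l+2$ columns.

Keep the first $l+2$ columns of an accepting run, and complete them by a shortest path to an accepting state. This adds fewer than $s^{2n}$ columns, so the new entries lie in $\X_{l+s^{2n}}$. Their $(l+1)$-heads are unchanged. In particular, the entries at the truth values of $\Pi$ are unchanged, so the new tuple is a model. It has the same downward roundings as $f$.
\end{proof}

For tabular programs, an exponentially smaller bound holds. We translate the order relations in a model into a linear program, apply the standard estimate for its vertices \citep{Sc86}, and move the solution back to linguistic terms.

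\begin{proposition}\label{pr:tab}
If $\Pi$ is tabular of depth $d$, then $l+4d(n+2)$ is sufficient.
\end{proposition}
\begin{proof}
Let $f$ be a model of $\Pi_U$.

First, we separate the short values from the long ones. One of the $n+1$ disjoint intervals $(l+(i+2)d,\ l+(i+3)d]$, $0\le i\le n$, contains none of the lengths $|f(v)|$. So there is an integer $L$ with
\[
l+2d\le L\le l+(n+2)d
\]
such that every node $v$ is either \emph{short}, with $|f(v)|\le L$, or \emph{long}, with $|f(v)|>L+d$. If no node is long, take $f'=f$.

Suppose that $f(v)$ is obtained from an argument $u$ by a shift row, so that $f(u)=\sigma a$ and $f(v)=\sigma b$. The two lengths differ by at most $d$. Hence $u$ and $v$ are both short or both long. In the latter case, call $(u,v,a,b)$ a \emph{link}.

Second, we set up the linear program. Put $\zeta=2k^{L+1}\nu$, and let $J(a)=2k^{L+1}I(a)$. By Lemma~\ref{le:nu}, if $|a|\le L+1$, then $J(a)=(e_a,\ e_a+k^{L+1-|a|})$ for an integer $e_a$. For a long node $v$, write $a_v=[f(v)]_{L+1}$. Introduce a real unknown $z_v$ for each long node, and one more unknown $\varepsilon\ge0$. Impose the following constraints, in which $u$ and $v$ range over long nodes:
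\begin{align}
&e_{a_v}+\varepsilon\le z_v\le e_{a_v}+1-\varepsilon,\label{eq:cell}\\
&z_u+\varepsilon\le z_v\ \text{ if } f(u)<f(v),\qquad z_u=z_v\ \text{ if } f(u)=f(v),\label{eq:ord}\\
&k^{|a|}(z_u-e_a)=k^{|b|}(z_v-e_b)\ \text{ for each link }(u,v,a,b).\label{eq:link}
\end{align}
By Lemma~\ref{le:nu}, the point $z_v=\zeta(f(v))$ is feasible for some $\varepsilon>0$. The feasible set is a bounded polyhedron. Choose a vertex $(z,\varepsilon)$ at which $\varepsilon$ is greatest.

Divide (\ref{eq:link}) by the smaller of its two coefficients. All the constraints then have integer coefficients and right-hand sides, and each coefficient row has Euclidean norm at most $k^{d+1}$. There are at most $n+1$ unknowns. By Cramer's rule, $\varepsilon$ is an integer divided by the determinant of a square submatrix. Since $\varepsilon>0$, Hadamard's inequality gives
\[
\varepsilon\ge k^{-Q},\qquad\text{where } Q=(d+1)(n+1).
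\]

Third, we replace the numbers $z_v$ by terms. Join two long nodes if they occur together in an equation of (\ref{eq:ord}) or (\ref{eq:link}). In each connected component, choose a node $u_0$ with $|f(u_0)|$ least. Choose a term $y$ of length $L+Q+2$ such that $z_{u_0}$ lies in the closure of $J(y)$. Then $\delta=\zeta(y)-z_{u_0}$ satisfies $|\delta|<k^{-Q-1}\le\varepsilon/2$. For each $v$ in the component, put
\[
z'_v=z_v+\delta\,k^{|f(u_0)|-|f(v)|}.
\]
The equations in (\ref{eq:ord}) still hold. So do those in (\ref{eq:link}), because $|f(u)|-|a|=|f(v)|-|b|$ for a link. Every coordinate has moved by less than $\varepsilon/2$. Therefore $z'_v\in J(a_v)$, and $f(u)<f(v)$ implies $z'_u<z'_v$.

Consider a link $(u,v,a,b)$. We have $z'_u\in J(a_u)\subseteq J(a)$ and $z'_v\in J(a_v)\subseteq J(b)$. By Lemma~\ref{le:nu}$(ii)$ and $(iii)$, if either of these numbers is the image of a term under $\zeta$, then
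\begin{equation}\label{eq:same}
z'_u=\zeta(\sigma'a)\quad\text{and}\quad z'_v=\zeta(\sigma'b)\quad\text{for some string }\sigma'.
\end{equation}
Start from $z'_{u_0}=\zeta(y)$ and follow a spanning tree of the component. We find that each $z'_v$ equals $\zeta(f'(v))$ for a unique term $f'(v)$, and that
\[
|f'(v)|\le L+Q+2+(n-1)d\le l+3nd+2d+n+3\le l+4d(n+2).
\]
For short nodes, put $f'(v)=f(v)$.

Finally, we check that $f'$ is a model. Every node has kept its $(L+1)$-head. The order relations among the long nodes have been kept. So have those between long and short nodes, since $H(a_v)$ is convex and contains no element of $\X_L$. Hence $\min$, $\max$ and the inequalities of the clauses are respected. The truth values of $\Pi$ are short, so they are unchanged. Each tabular node uses the same row as before. If that row is constant, or is a shift between short nodes, the values concerned are unchanged. If it is a link, it is respected by (\ref{eq:same}). Thus $f'$ is a model. Since $L\ge l$, we also have $\dn{f'(A)}=\dn{f(A)}$ for every atom $A$.
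\end{proof}

\begin{theorem}\label{th:sound}
If $N$ is sufficient for $\Pi$ and $l$, then every $(l,N)$-computed answer for $\Pi$ and $?A$ is correct.
\end{theorem}
\begin{proof}
First, let $f'$ be a model of $\Pi$ whose values on atoms lie in $\X_N$. We claim that if a computation from $G$ has result $(r;\vartheta)$, then $f'(G\vartheta\eta)\ge r$ for every ground instance $G\vartheta\eta$. We use induction on the length of the computation, and may assume that $\eta$ grounds all the variables concerned.

The empty computation and Rule 3 are immediate. Rule 2 follows from monotonicity. Suppose that the first step applies Rule 1 to an atom $B$ and a clause $A'\Leftarrow E$. Then
\[
f'(B\vartheta\eta)=f'(A'\vartheta\eta)\ge f'(E\vartheta\eta).
\]
The left-hand side belongs to $\X_N$, so it is at least $\up{f'(E\vartheta\eta)}$. Monotonicity and the induction hypothesis prove the claim.

Now let a computation from $A$ have result $(r;\vartheta)$. Let $f$ be any model of $\Pi$, and let $A^*$ be a ground instance of $A\vartheta$. Choose a frame containing the constants of $A^*$. By sufficiency and Lemma~\ref{le:ext}, there is a model $f'$ of $\Pi$ with values in $\X_N$ on atoms and with $\dn{f'(A^*)}=\dn{f(A^*)}$. By the claim, $f(A^*)\ge\dn{f'(A^*)}\ge\dn r$.
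\end{proof}

\subsection{Fixpoint semantics}
\begin{definition}[Rounded consequences operator]
Fix a frame $U$. For an interpretation $f$ and a ground atom $A$ over $U$, put
\[
T_N(f)(A)=\max\{\up{f(E)}:\ (A\Leftarrow E)\in\Pi_U\},
\]
where $\max\emptyset=\zero$. Let $f_0$ be constantly $\zero$ on atoms, and let $f_{t+1}=T_N(f_t)$.
\end{definition}

The operator is monotone and takes its values in the finite set $\X_N$. So the sequence $(f_t)$ is non-decreasing and becomes constant. Its final member, denoted by $F_N$, is a model of $\Pi_U$.

Counting truth values, as in \citet{LLT09}, bounds the number of iterations by $n|\X_N|$. At the precision of Proposition~\ref{pr:tab}, this is exponential in both $n$ and $l$. We show that far fewer values are visited. The scheme of following monotone sequences of words through prefixes of geometrically growing length comes from the work of \citet{BK12} on Shirshov's height theorem. The last step uses the argument of \citet{MH38} that a language with few factors has unique continuations. Here words can be lengthened, shortened and rounded, and stems are used to control these operations.

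\begin{theorem}\label{th:iter}
Let $\Pi$ be tabular of depth $d$, and let $N\ge l$. Put $M=N+(n+2)d$ and $R=\lceil\log_2(2dn)\rceil$. Then $f_t=F_N$ for all
\[
t\ \ge\ 24\,d\,k^{2d+3}\,n^4M^4\,(2kn^2M^3)^R.
\]
For fixed $k$ and $d$, this bound is $(n+N)^{O(\log n)}$.
\end{theorem}
\begin{proof}
For each node $v$, the value $f_t(v)$ is non-decreasing in $t$. Its length is at most $M$. Indeed, atoms and truth values have length at most $N$, constant rows return length at most $2d$, and each shift adds at most $d$.

A \emph{$j$-phase} is a maximal interval of times on which $[f_t(v)]_j$ is constant for every node $v$. Heads are monotone. So if, during some interval of times, the $j$-head of each node takes at most $K$ values, then the interval meets at most $nK$ different $j$-phases. In particular, there are at most $3nk^{2d+2}$ phases for $j=2d+1$.

Fix $m\ge1$, put $j=2d+m$, and consider a $j$-phase beginning at time $t_0$. Call the words $w(f_{t_0}(v))$ \emph{initial}. They have at most $nM^2$ factors altogether, counting the empty one. Let $S$ be the set of words obtained from an initial word by deleting fewer than $2d$ letters from its beginning. Thus $|S|\le2dn$. Call a word \emph{admissible} if it can be written as $\alpha\varphi$ so that:
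\begin{itemize}
\item $\varphi$ is a factor of an initial word; and
\item every factor of $\alpha\varphi$ which begins inside $\alpha$ and has length at most $m$ is a prefix of a word in $S$.
\end{itemize}
Every factor of an admissible word is admissible. Every admissible word of length at most $m$ is a factor of an initial word.

First, we prove that \emph{throughout the phase, each $f_t(v)$ has a stem with an admissible word}. At time $t_0$, the value itself is such a stem. For $t>t_0$, we use induction on $t$, and for fixed $t$, induction on the structure of $v$. There are four cases.

(1) If $v$ is an atom, then $f_t(v)$ is $\zero$ or is $\up{f_{t-1}(E)}$ for a node $E$. Apply Lemma~\ref{le:stem}$(i)$.

(2) If $v$ is a truth value, it has not changed. If $v$ is headed by $\min$ or $\max$, it has the value of one of its arguments.

(3) If $f_t(v)$ comes from a constant row, then $|f_t(v)|\le2d<j$. The $j$-head has not changed, so $f_t(v)=f_{t_0}(v)$.

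(4) If $f_t(v)=\sigma b$ comes from a shift row, then by Lemma~\ref{le:stem}$(ii)$ it has a stem with word $w(b)\rho$, where $\rho=\alpha\varphi$ is admissible. Consider a factor of length at most $m$ which begins inside $w(b)$. It is preceded by fewer than $2d$ letters, so it lies within the first $j$ letters of $w(f_t(v))$. These letters agree with those of $w(f_{t_0}(v))$. So the factor is a prefix of a word in $S$, and the decomposition $(w(b)\alpha)\varphi$ shows that $w(b)\rho$ is admissible.

Second, we prove that \emph{the phase splits into at most $2kn^2M^3$ phases for the head length $j+m=2d+2m$}. Fix a node $v$, and let $a$ be its $j$-head during the phase. If $|a|<j$, the value of $v$ is constant. Otherwise, let $z$ be a stem of $f_t(v)$ with an admissible word, and put $y=[f_t(v)]_{j+m}$. Then $y$ has the stem
\[
a\ \text{ if } |z|<j,\qquad z\ \text{ if } j\le|z|\le j+m,\qquad y\ \text{ if } |z|>j+m.
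\]
In each case this stem lies in $H(a)$ and has a word $w(a)\rho$, where $\rho$ is a factor of $w(z)$ of length at most $m$. So $\rho$ is a factor of an initial word. There are at most $nM^2$ possibilities for the stem, and hence at most $2knM^3$ for $y$. The assertion follows.

Third, we prove that \emph{if $m\ge2dn$, then at most $8dkn^3M^4$ different interpretations occur during the phase}. The tree of prefixes of the words in $S$ has at most $2dn$ leaves. So it has fewer than $2dn$ vertices with two or more children. Choose a depth $i$, with $0\le i<2dn$, at which there is no such vertex.

Let $\alpha\varphi$ be an admissible word of length at most $M$, decomposed as in the definition. The first $\min(i,|\alpha|)$ letters of $\alpha$ form a prefix of a word in $S$. Since $i+1\le m$, each later letter of $\alpha$, together with the $i$ letters before it, also forms such a prefix. By the choice of $i$, that letter is determined by its predecessors. Thus $\alpha$ is determined by its length and one word of $S$, which leaves at most $2dn(M+1)\le4dnM$ possibilities. There are therefore at most $4dn^2M^3$ admissible words of length at most $M$.

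During the phase, a node either is constantly one of $\zero,W,\one$ or keeps its primary term. So it takes at most $4dn^2M^3\cdot2kM$ values. The $n$ nodes change monotonically, and the assertion follows.

Finally, apply the second assertion for $m=1,2,4,\dots,2^{R-1}$, and the third for $m=2^R$. The number of different interpretations $f_t$ is at most
\[
3nk^{2d+2}\cdot(2kn^2M^3)^R\cdot8dkn^3M^4.
\]
The sequence is constant from its first repetition, which proves the theorem.
\end{proof}

\subsection{Completeness of the procedural semantics}
The following is the usual lifting argument \citep{Ll87,LLT09}, in a form which includes rounding.

\begin{lemma}[Lifting Lemma]\label{le:lift}
Let $A^*$ be a ground instance of an atom $A$ over a frame $U$. There is a computation from $A$ with result $(F_N(A^*);\vartheta)$ such that $A^*$ is an instance of $A\vartheta$.
\end{lemma}
\begin{proof}
We prove a more general statement. Let $G$ be a goal whose atom occurrences $B_1,\dots,B_s$ carry non-negative integer ranks $t_1,\dots,t_s$. Let $D$ be an atom, and let $\eta$ make $G$ and $D$ ground over $U$. Let $r$ be the value of $G$ when each $B_i$ is replaced by $f_{t_i}(B_i\eta)$. Then some computation from $G$ has a result $(r;\vartheta)$ such that $D\eta$ is an instance of $D\vartheta$.

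We use well-founded induction on the multiset of ranks. If $s=0$, apply Rule 3. If $f_{t_1}(B_1\eta)=\zero$, apply Rule 2 to $B_1$, and then the induction hypothesis.

Otherwise $t_1\ge1$. There are a renamed clause $A'\Leftarrow E$ and an extension of $\eta$ to its variables, with values in $U$, such that
\[
A'\eta=B_1\eta\qquad\text{and}\qquad f_{t_1}(B_1\eta)=\up{f_{t_1-1}(E\eta)}.
\]
An idempotent most general unifier $\mu$ of $A'$ and $B_1$ satisfies $\mu\eta=\eta$. Apply Rule 1 with $\mu$, and give the new atoms rank $t_1-1$. The value $r$ is unchanged, and the multiset of ranks has decreased. The induction hypothesis, applied to the new goal, $D\mu$ and $\eta$, completes the step.

For the lemma, take $G=D=A$ with a rank $t$ such that $f_t=F_N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\Pi$ be a finite function-free program with monotone connectives over the unlimited domain $\X$. Let $l$ be any integer such that the truth values of $\Pi$ lie in $\X_l$. There is $N_0\ge l$ such that the following hold for all $N\ge N_0$ and all queries $?A$.

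$(i)$ Every $(l,N)$-computed answer is correct.

$(ii)$ For every correct answer $(x;\theta)$ with $|x|\le l$, there are an $(l,N)$-computed answer $(r;\vartheta)$ and a substitution $\gamma$ such that $r\ge x$ and $A\theta=A\vartheta\gamma$.

If the connectives are finite-state, one may take $N_0=l+s^{2n}$, with $s$ as in Proposition~\ref{pr:gen}. If $\Pi$ is tabular of depth $d$, one may take $N_0=l+4d(n+2)$.
\end{theorem}
\begin{proof}
Part $(i)$ and the values of $N_0$ follow from Theorem~\ref{th:sound} and Propositions~\ref{pr:gen} and~\ref{pr:tab}.

For $(ii)$, replace the variables of $A\theta$ by distinct constants which occur in neither $\Pi$ nor $A\theta$. Let $A^*$ be the resulting atom, and choose a frame $U$ containing its constants. By Lemma~\ref{le:ext}, $F_N$ extends to a model of $\Pi$. Hence $F_N(A^*)\ge x$. Since $x\in\X_l$, the value $r=\dn{F_N(A^*)}$ is also at least $x$.

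Lemma~\ref{le:lift} gives a computed answer $(r;\vartheta)$ such that $A^*$ is an instance of $A\vartheta$. The new constants do not occur in $A\vartheta$, because a computation uses only the constants of $A$ and $\Pi$. Changing them back into variables shows that $A\theta$ is an instance of $A\vartheta$.
\end{proof}

Since $l$ may be chosen at least $|x|$, every correct answer is covered. For arbitrary connectives we do not claim that $N_0$ is computable. For finite-state connectives, the computations with $N=l+s^{2n}$, taken over all $l$, form an effective procedure which is sound and complete over the whole of $\X$.

\subsection{More examples}
The first example recovers the finite case. The other two use the hedges and coordinates of Section~\ref{sec:mot}, with G\"odel implications.

\begin{example}[Limited hedge algebras]
Let $D\subseteq\X_l$ be the truth domain of a limited algebra, and let $\lfloor y\rfloor_D$ be the greatest element of $D$ which is at most $y$. Extend each monotone connective $g$ on $D$ to $\X$ by
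\[
(y_1,\dots,y_m)\mapsto g(\lfloor y_1\rfloor_D,\dots,\lfloor y_m\rfloor_D).
\]
The extension is tabular of depth $l+1$, with constant rows only. This applies to all the connectives of \citet{LLT09}, including the \L ukasiewicz ones.

Let the truth values of $\Pi$ lie in $D$. Every $D$-valued model is a model over $\X$, and every model $f$ over $\X$ gives the $D$-valued model $\lfloor f\rfloor_D$. So the correct answers with values in $D$ are the same for both domains. All computed values lie in $D$, so neither rounding has any effect. Theorem~\ref{th:main} thus reduces to the soundness and completeness theorems of \citet{LLT09}.
\end{example}

\begin{example}[Linear precision is necessary]\label{ex:lower}
For $m\ge1$, consider the program
\[
(p\,.\,T),\qquad (p'\leftarrow(VPP)^m\,p\,.\,\one),\qquad (q\leftarrow(PPV)^m\,PVV\,p'\,.\,\one).
\]
It is tabular of depth 2 and has $n=6m+11$ nodes. Take $l=0$. By (\ref{eq:maps}), exact evaluation gives $p'$ the value $\frac23-\frac16 4^{-m}$. The map $PVV$ sends this to $\frac13-\frac13 4^{-m}$, and $m$ applications of $PPV$ then give $0$. So there is a model with $f(q)=W$, and no answer with value at least $T$ is correct for $?q$.

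The value of $p'$ is an odd multiple of $2^{-2m-1}$. If $N<2m$, the elements of $\X_N$ above $W$ are multiples of $2^{-2m}$. Rounding therefore raises the value of $p'$ to at least $\frac23+\frac13 4^{-m}$. The map $PVV$ sends this number to $\frac13+\frac23 4^{-m}$. Then $m-1$ applications of $PPV$ give $\frac12$, and one more gives $\frac34$. So some $(0,N)$-computed answer for $?q$ has value at least $T$. Soundness therefore requires $N\ge2m=(n-11)/3$.
\end{example}

\begin{example}[Function symbols cannot be admitted]\label{ex:fun}
Allow function symbols for this example. From a Turing machine, one can construct a definite program whose least Herbrand model contains $\mathit{run}(\mathit{succ}^t(a))$ iff the machine runs for more than $t$ steps on the empty input. Give all its clauses the value $\one$, use $\min$ for conjunction, and add the following clauses with new predicates $p$ and $q$:
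\[
(p(a)\,.\,T),\qquad \bigl(p(\mathit{succ}(Y))\leftarrow\min(P\,p(Y),\mathit{run}(Y))\,.\,\one\bigr),\qquad (q\leftarrow p(Y)\,.\,\one).
\]
Note that $P^-(V^iT)=V^{i+1}T$. If the machine never halts, every model has $f(q)\ge V^iT$ for all $i$, and hence $f(q)=\one$.

Suppose that the machine halts after $t$ steps. Interpret the definite program by its least model, with values $\zero$ and $\one$. Give $p(\mathit{succ}^i(a))$ the value $V^iT$ for $i\le t$, give all other $p$-atoms the value $\zero$, and give $q$ the value $V^tT<\one$. This is a model.

Thus $(\one;id)$ is correct for $?q$ iff the machine does not halt. With function symbols, the correct answers are not recursively enumerable, even for two fixed tabular hedges. No effective procedure is then both sound and complete.
\end{example}

\section{Applications}
\subsection{Threshold computation}
A threshold query asks whether a ground atom $A$ has truth value at least $x$ in every model.

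\begin{corollary}\label{co:thr}
Fix the hedge algebra and finitely many tabular connectives, in addition to $\min$ and $\max$. Suppose we are given $\Pi_U$, a ground atom $A$ over $U$, and $x\in\X$. Let $l$ be the greatest length among $x$ and the truth values of $\Pi$. Whether $(x;id)$ is correct for $?A$ over the unlimited domain can be decided in time $(n+l)^{O(\log n)}$. The problem also belongs to coNP.
\end{corollary}
\begin{proof}
Let $d$ be a common depth of the tables, and take $N=l+4d(n+2)$. If $(x;id)$ is correct, then $x\le F_N(A)$, because $F_N$ extends to a model. Conversely, $\dn{F_N(A)}$ is a computed value by Lemma~\ref{le:lift}, so it is correct by Theorem~\ref{th:main}. Since $x\in\X_l$, the answer is correct iff $x\le F_N(A)$.

One application of $T_N$ consists of polynomially many comparisons, table replacements and roundings, on words of length $O(n+l)$. Each takes polynomial time, and Theorem~\ref{th:iter} bounds the number of applications. By Proposition~\ref{pr:tab}, an incorrect answer is refuted by a model of $\Pi_U$ with values in $\X_N$. Such a model can be guessed and checked in polynomial time.
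\end{proof}

In particular, if only the truth values of the program and the threshold vary, the running time is polynomial in their lengths.

\subsection{Fuzzy linguistic databases}
In a database setting, the predicates and the tabular rules are fixed, and the input is a set of graded ground facts. The ground program can then be built in polynomial time. By Corollary~\ref{co:thr}, threshold queries have quasi-polynomial data complexity. The stored truth values may have any length, and the rules may be recursive through both strengthening and weakening hedges. One run of the iteration yields, for every ground atom $A$ over the frame, its greatest correct value with at most $l$ hedges, namely $\dn{F_N(A)}$.

\section{Conclusions and future work}
For function-free programs with monotone connectives, exact completeness does not require a limited hedge algebra. It is enough to round upwards at a sufficient precision and downwards at the end. For fixed tabular connectives, the number of additional hedges needed is linear in the size of the ground program, and this order is optimal in the worst case. The iteration for such programs stops after quasi-polynomially many steps. Function symbols cannot be added to an effective form of the theorem.

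We have not proved a polynomial bound on the number of iterations for tabular programs. Nor have we determined whether finite-state connectives require exponential precision. These two questions, and the treatment of negation over unlimited domains, are left for future work.

\end{document}
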